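# THE IGNORANT MONOPOLIST REVISITED: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

Trefler (1993) showed that larger actions are more informative when demand is multinomial, Poisson, or normal with independent errors of fixed variance. I give a short proof, using one contraction inequality in place of the theory of comparison of experiments. When the myopic action is unique, the direction of experimentation follows. Trefler's control-by-control statement of that direction is false as printed. I prove it for totally ordered action sets, and for supermodular expected rewards on a lattice of nonnegative actions. In general, a firm that experiments raises at least one control in absolute value.

## 1. INTRODUCTION

A firm that is unsure of its demand gets two things from a price: a profit and an observation. One expects it to give up some of the first to improve the second. The reasoning seems elementary, yet proofs for an infinite horizon usually draw on a good deal of theory. This paper gives a proof that needs only the Bellman equation and Bayes' rule.

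The setting is that of Trefler (1993). A monopolist chooses controls $x_1,\dots,x_k$, and outcome $i$ has mean $x_i\theta_i$ with $\theta$ unknown. Outcomes are multinomial in his reservation price market and Poisson in his posted price market. He also treats normal outcomes, extending Prescott (1972) and Grossman, Kihlstrom, and Mirman (1977). His Theorems 1–3 and Corollary 1 rank actions by their expected value of information. His main result on experimentation, Theorem 4, asserts that each optimal control is at least as large in absolute value as the corresponding myopic control, provided the myopic action is unique.

The first contribution of this paper is *a short, self-contained proof of these results, so far as they are true*. Let $D$ be the most that an extra signal could ever reduce the value of the problem. The Bellman equation gives $D\le\delta D$, where $\delta<1$ is the discount factor, so an extra signal does no harm. One generating function identity then handles the multinomial and Poisson markets together, and adding noise handles the normal one. This proves Trefler's Theorems 1–3 and Corollary 1 in full, and his Theorem 4 in full for one control. For several controls it proves what his argument establishes, namely that the optimal action is never strictly below the myopic one.

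The second contribution is to show that *Theorem 4 cannot be proved as printed, because it is false with two controls*. Example 1 is a counterexample. If the parameter space has an interior, the assertion holds for all priors, rewards, and discount factors exactly when the actions are totally ordered in absolute value. In the normal model these results require independent errors. I also recover the printed conclusion under supermodularity, which covers segmented markets with separable rewards. Trefler's separate result on two-point parameter spaces, his Theorem 5, is not considered.

Several earlier arguments are related to mine. Trefler verifies Blackwell's (1953) sufficiency condition model by model, and cites a working paper of Nyarko (1990) for its consequence in the dynamic problem. The shortest proof of that consequence known to me belongs to the literature on partially observed control; see Rieder (1991) and, for finitely many states, Krishnamurthy (2017, Theorems III.1 and VI.1). It first shows that the value function is convex, then writes each garbled posterior as a mixture of ungarbled posteriors, and then applies Jensen's inequality. Lemma 1 below replaces all three steps and allows arbitrary priors. It uses no value iteration, continuity, measurable selection, or history-dependent plans.

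The underlying ideas are not mine. That a better informed agent can imitate a worse informed one is the easy half of Blackwell's theorem; for dynamic versions see Greenshtein (1996) and de Oliveira (2018). Discounting as a contraction is from Blackwell (1965). The garblings I use are Trefler's, the normal one going back to Grossman, Kihlstrom, and Mirman. I verify the discrete ones by the textbook generating function formula for thinning. The final comparison with the myopic action is Trefler's, and the lattice argument follows Topkis (1978).

Section 2 describes the model. Section 3 ranks actions by informativeness, and Section 4 gives the direction of experimentation. Section 5 contains examples. The theorems are proved in the Appendix.

## 2. THE DECISION PROBLEM

The unknown parameter $\theta$ lies in a compact set $\Theta\subset\mathbb R^k$. In each period the decision maker picks an action $x$ from a compact set $X$ of $n\times k$ matrices. She observes an outcome $y\in\mathbb R^n$ with distribution $\nu(\cdot\mid x,\theta)$ and earns $r(x,y,\theta)$, where $r$ is bounded and continuous. Her discount factor is $\delta\in(0,1)$.

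A *signal* is any random vector $s$ distributed jointly with $\theta$. Write $\mu$ for the prior and $\mu_s$ for the posterior, that is, the regular conditional distribution of $\theta$ given $s$. For two signals $s$ and $z$, the joint law of $(s,z,\theta)$ factors as $P(ds)\,P(dz\mid s)\,\mu_{s,z}(d\theta)$. Updating can therefore be done in stages:

(B) Under the conditional law of $(\theta,z)$ given $s$, the prior is $\mu_s$ and the posterior after observing $z$ is $\mu_{s,z}$.

The value function $V$ is the bounded Borel solution of

$$
V(\mu)=\max_{x\in X}\phi(x,\mu),\qquad \phi(x,\mu)=\mathbf E\big[r(x,y,\theta)+\delta V(\mu_y)\big],\tag{1}
$$

where $\theta$ has law $\mu$ and $y$ is the outcome of $x$. The results at issue are statements about this function, and I use nothing about it beyond this definition.

The one-period reward and the *expected value of information* are

$$
u(x,\mu)=\mathbf E\,r(x,y,\theta),\qquad I(x;\mu)=\mathbf E\,V(\mu_y)-V(\mu).
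$$

An *optimal action* maximizes $\phi(\cdot,\mu)$, or equivalently $u+\delta I$. A *myopic action* maximizes $u(\cdot,\mu)$.

A diagonal matrix is identified with its diagonal $(x_1,\dots,x_k)$. Write $|x|=(|x_1|,\dots,|x_k|)$, and read vector inequalities coordinate by coordinate. There are three models.

(i) *Multinomial.* Actions are diagonal, with $x_i\theta_i\ge0$ and $\sum_i x_i\theta_i\le1$ on $X\times\Theta$. The outcome is the $i$th unit vector with probability $x_i\theta_i$, and is $0$ with the remaining probability.

(ii) *Poisson.* Actions are diagonal, with $x_i\theta_i>0$ on $X\times\Theta$. Given $\theta$, the $y_i$ are independent Poisson variables with means $x_i\theta_i$.

(iii) *Normal.* Given $\theta$, the outcome is $N(x\theta,\Sigma(x))$, where $\Sigma(x)$ is known and positive definite.

DEFINITION. *A* diagonal model *is a multinomial model, a Poisson model, or a normal model in which actions are diagonal and $\Sigma$ is diagonal and does not depend on $x$.*

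## 3. MONOTONICITY OF THE VALUE OF INFORMATION

All of the dynamics is in the following lemma.

LEMMA 1. *For any signals $s$ and $z$, $\ \mathbf E\,V(\mu_s)\le\mathbf E\,V(\mu_{s,z})$.*

PROOF. Let $D$ be the supremum of $V(\mu)-\mathbf E\,V(\mu_z)$ over all priors $\mu$ and all signals $z$. It is finite because $V$ is bounded. Applying this bound conditionally on $s$, by (B), and averaging gives

$$
\mathbf E\,V(\mu_s)-\mathbf E\,V(\mu_{s,z})\le D\qquad\text{for all signals }s,z.\tag{2}
$$

It remains to show that $D\le0$.

Fix $\mu$, $z$, and an action $x$. Given $(\theta,z)$, draw $y$ from $\nu(\cdot\mid x,\theta)$. By (B) and (1),

$$
\mathbf E\big[r(x,y,\theta)+\delta V(\mu_{y,z})\,\big|\,z\big]=\phi(x,\mu_z)\le V(\mu_z).
$$

Hence, by (2) with $s=y$,

$$
\phi(x,\mu)\le\mathbf E\big[r(x,y,\theta)+\delta V(\mu_{y,z})\big]+\delta D\le\mathbf E\,V(\mu_z)+\delta D.
$$

Maximizing over $x$ gives $V(\mu)-\mathbf E\,V(\mu_z)\le\delta D$. Thus $D\le\delta D$, and so $D\le0$. $\square$

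By the lemma, $x$ is at least as informative as $x'$ whenever an outcome of $x'$ can be manufactured from an outcome of $x$. For counts this is done by erasing units at random. For normal outcomes it is done by rescaling and adding noise.

THEOREM 1. *Let $x,x'\in X$. Then $I(x;\mu)\ge I(x';\mu)$ for every prior, reward, and discount factor in each of the following cases.*

(a) *The model is multinomial or Poisson, and $|x|\ge|x'|$.*

(b) *The model is normal, and $x'=Rx$ for some matrix $R$ such that $\Sigma(x')-R\,\Sigma(x)R^T$ is positive semidefinite.*

Part (a) is Trefler's Theorems 1 and 2. Part (b) contains his Corollary 1 and Theorem 3, which are the two cases below. Write $\Sigma=\Sigma(x)$ and $\Sigma'=\Sigma(x')$.

COROLLARY 1 (Normal). *The conclusion of Theorem 1 holds if either*

(i) *$x$, $x'$, and $\Sigma=\Sigma'$ are diagonal and $|x|\ge|x'|$, or*

(ii) *$x'=S\Sigma^{-1}x$ for a matrix $S$ such that $M=\begin{bmatrix}\Sigma&S^T\\ S&\Sigma'\end{bmatrix}$ is positive definite.*

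PROOF. For (i), take $R=\operatorname{diag}(x_i'/x_i)$, with $0/0=0$. Then $\Sigma'-R\Sigma R^T$ is diagonal with entries $(1-R_{ii}^2)\Sigma_{ii}\ge0$. For (ii), take $R=S\Sigma^{-1}$. Then $\Sigma'-R\Sigma R^T=[-R\ \ \mathrm{Id}]\,M\,[-R\ \ \mathrm{Id}]^T$. $\square$

In every diagonal model, therefore,

$$
|x|\ge|x'|\quad\Longrightarrow\quad I(x;\mu)\ge I(x';\mu).\tag{3}
$$

## 4. THE DIRECTION OF EXPERIMENTATION

Call $X$ a *chain* if any two actions satisfy $|x|\ge|x'|$ or $|x'|\ge|x|$. When $k=1$ every $X$ is a chain. Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. A set closed under both is a *lattice*. A function $g$ on a lattice is *supermodular* if $g(x\vee x')+g(x\wedge x')\ge g(x)+g(x')$ for all $x,x'$.

THEOREM 2 (Diagonal models). *Fix any prior, reward, and discount factor for which the myopic action $b$ is unique. Let $a$ be any optimal action.*

(i) *Either $a=b$, or $|a_i|>|b_i|$ for some $i$.*

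(ii) *If $X$ is a chain, and in particular if $k=1$, then $|a|\ge|b|$.*

(iii) *If $X\subset\mathbb R^k_+$ is a lattice and $u(\cdot,\mu)$ is supermodular, then $a\ge b$.*

The prior and the optimal action are arbitrary. The theorem thus covers every selection of optimal actions, in every period in which the myopic action is unique.

Trefler's Theorem 4 asserts $|a|\ge|b|$ without the hypothesis of (ii) or (iii). His proof shows that $a$ is not strictly below $b$, and its last line concludes that $a$ is above $b$. This overlooks the possibility that the two are incomparable. The next result shows that, if rewards are to be unrestricted, (ii) cannot be improved. It plays no part in the proofs of Theorems 1 and 2.

THEOREM 3 (Diagonal models). *Suppose that $\Theta$ has nonempty interior in $\mathbb R^k$ and that $X$ is not a chain. Then there are a prior, a reward, and a discount factor for which the myopic action $b$ is unique and no optimal action $a$ satisfies $|a|\ge|b|$.*

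## 5. THE MONOPOLIST WITH SEVERAL PRODUCTS

*The Reservation Price Market.*

*Example 1.* A shop can display one of two goods, so that $X=\{(1,0),(0,1)\}$. Good 2 is known to sell with probability $\theta_2=3/5$. Good 1 is new, and $\theta_1$ is $0$ or $1$ with equal probability. Let $r=y_1+y_2$ and $\delta=1/2$. Since $3/5>1/2$, the unique myopic action is $b=(0,1)$.

Action $b$ leaves beliefs unchanged, so if it were optimal, (1) would give $V(\mu)=6/5$. Action $(1,0)$ reveals $\theta_1$, after which the value is $2$ or $6/5$. It is therefore worth

$$
\frac12+\frac12\left(\frac12\cdot2+\frac12\cdot\frac65\right)=\frac{13}{10}>\frac65 .
$$

The unique optimal action is $a=(1,0)$, and $|a_2|<|b_2|$. All the hypotheses of Trefler's Theorem 4 hold and its conclusion fails. The example is a bandit problem of the kind studied by Rothschild (1974).

*The Posted Price Market.*

*Example 2.* A firm sells in $k$ segmented Poisson markets at prices $p_i=1/x_i$. Let $X$ be a product of compact intervals in $(0,\infty)$, and let $r=\sum_i r_i(x_i,y_i,\theta)$. The law of $y_i$ depends on $x$ only through $x_i$, so $u(\cdot,\mu)$ is additively separable and hence supermodular. If the myopic prices are unique, Theorem 2(iii) shows that *every* optimal price is at most its myopic level. The prior may correlate the markets in any way.

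*Correlated Normal Errors.*

*Example 3.* Trefler's Theorem 4 does not list diagonality of $\Sigma$ among its hypotheses, although its proof uses it. Without it even Theorem 2(i) fails. Let the two errors have unit variances and correlation $3/4$. Let $\Theta=\{(0,0),(1,1)\}$ with equal prior weights, and let $X$ consist of $b=(1,1)$ and $c=(1,0)$.

The best guess of $\theta$ after one observation is right with probability $T(x)=\Phi(d/2)$. Here $\Phi$ is the standard normal distribution function and $d^2=(x_1,x_2)\Sigma^{-1}(x_1,x_2)^T$. Since $d^2=8/7$ at $b$ and $d^2=16/7$ at $c$, we have $T(c)>T(b)$. Step 2 of the proof of Theorem 3 then supplies a reward and a discount factor for which $b$ is the unique myopic action and the smaller action $c$ is the unique optimal one.

## 6. CONCLUSIONS

Trefler's ranking of actions rests on two facts. An extra signal cannot lower the value of a discounted problem, and in a diagonal model the outcome of a smaller action can be manufactured from that of a larger one. In these models a monopolist who departs from a unique myopic action therefore raises some control in absolute value. That she lowers none is a stronger claim. It holds when her actions form a chain, or when they form a nonnegative lattice and her expected reward is supermodular, but not in general.

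## APPENDIX

PROOF OF THEOREM 1. Let $y$ be the outcome of $x$. It suffices to construct, from $y$ and randomness independent of $(\theta,y)$, a signal $y'$ whose law given $\theta$ is $\nu(\cdot\mid x',\theta)$. For then $\mu_{y',y}=\mu_y$, and Lemma 1 gives $\mathbf E\,V(\mu_{y'})\le\mathbf E\,V(\mu_y)$.

(a) Let $\rho_i=|x_i'|/|x_i|\in[0,1]$, with $0/0=0$. Since $x_i\theta_i$ and $x_i'\theta_i$ are nonnegative, $\rho_ix_i\theta_i=x_i'\theta_i$. Keep each of the $y_i$ units independently with probability $\rho_i$, and let $y_i'$ be the number kept. The law of $y$ given $\theta$ is characterized by its generating function

$$
\mathbf E\Big[\prod_i(1-w_i)^{y_i}\,\Big|\,\theta\Big]=G\Big(\sum_i w_ix_i\theta_i\Big),\qquad w\in[0,1]^k,
$$

where $G(t)=1-t$ in the multinomial model and $G(t)=e^{-t}$ in the Poisson model. Given $y$, the $y_i'$ are independent binomial variables, so

$$
\mathbf E\Big[\prod_i(1-w_i)^{y_i'}\,\Big|\,\theta\Big]=\mathbf E\Big[\prod_i(1-\rho_iw_i)^{y_i}\,\Big|\,\theta\Big]=G\Big(\sum_i w_ix_i'\theta_i\Big).
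$$

This is the generating function of $\nu(\cdot\mid x',\theta)$.

(b) Let $y'=Ry+\varepsilon$, where $\varepsilon$ is $N(0,\Sigma(x')-R\,\Sigma(x)R^T)$ and independent of $(\theta,y)$. Given $\theta$, $y'$ is $N(x'\theta,\Sigma(x'))$. $\square$

PROOF OF THEOREM 2. Suppress $\mu$. Since $a$ maximizes $u+\delta I$, (3) gives

$$
u(x)\le u(a)\qquad\text{for every }x\in X\text{ with }|x|\ge|a|.\tag{4}
$$

If $|b|\ge|a|$, then $u(b)\le u(a)$, and uniqueness of $b$ gives $a=b$. This proves (i). On a chain the only other possibility is $|a|\ge|b|$, which proves (ii). For (iii), supermodularity and (4) give

$$
u(a\wedge b)-u(b)\ge u(a)-u(a\vee b)\ge0 .
$$

By uniqueness $a\wedge b=b$, that is, $a\ge b$. $\square$

PROOF OF THEOREM 3. After relabeling coordinates, there are $b,c\in X$ with $|c_1|>|b_1|$ and $|c_2|<|b_2|$. Choose $\theta^0,\theta^1\in\Theta$ that differ only in the first coordinate, with $|\theta^0_1|<|\theta^1_1|$. Put $\Delta=|\theta_1^1-\theta_1^0|$, and let $\mu$ give each of the two points weight $1/2$.

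Let $p$ be the posterior probability of $\theta^1$ after one outcome of $x$, and let $f$ be the density or mass function of $\nu$. The best guess of $\theta$ is right with probability

$$
T(x)=\mathbf E\max(p,1-p)=\frac12+\frac14\int\big|f(y\mid x,\theta^1)-f(y\mid x,\theta^0)\big|\,dy,
$$

where the integral is a sum in the discrete models. By Scheffé's lemma, $T$ is continuous.

*Step 1: $T(c)>T(b)$.* In the multinomial model $T(x)=(1+|x_1|\Delta)/2$. In the normal model $T(x)=\Phi\big(|x_1|\Delta/(2\sqrt{\Sigma_{11}})\big)$. Both increase strictly with $|x_1|$.

In the Poisson model only the first coordinate of the outcome is informative. Let $y_1$ be that coordinate under $c$, with posterior $p$. Obtain its counterpart $y_1'$ under $b$ by keeping each unit with probability $|b_1|/|c_1|<1$. Given $(y_1,y_1')$, the best guess based on $y_1'$ alone is right with probability at most $\max(p,1-p)$. On the event $\{y_1'=0\}$ this guess is constant, while $y_1$ takes each nonnegative integer value with positive probability. Since $p<1/2$ when $y_1=0$ and $p>1/2$ when $y_1$ is large, the bound is strict with positive probability. Hence $T(b)<T(c)$.

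*Step 2: the reward.* This step uses only that $T$ is continuous, $T(c)>T(b)$, and $|c_2|<|b_2|$. Put

$$
\beta(x)=\max\{0,\,1-\|x-b\|/\epsilon\},\qquad\gamma(x)=\max\{0,\,1-\|x-c\|/\epsilon\}.
$$

Fix $\epsilon,\eta>0$ so small that $\beta\gamma=0$, that $|x_2|<|b_2|$ wherever $\gamma(x)>0$, and that $T(x)\le T(c)-\eta$ wherever $\beta(x)>0$. Let $\ell:\Theta\to[0,1]$ be continuous with $\ell(\theta^0)=0$ and $\ell(\theta^1)=1$. Define

$$
r(x,y,\theta)=(1+\delta^2)\,\beta(x)\,\ell(\theta)+\gamma(x)\,\big(1-\ell(\theta)\big).
$$

Then $u(x,\mu)=\big[(1+\delta^2)\beta(x)+\gamma(x)\big]/2$, whose unique maximizer is $b$.

Since $0\le r\le2$, equation (1) gives $|V|\le2/(1-\delta)$. At a belief with weights $p$ on $\theta^1$ and $1-p$ on $\theta^0$, the largest one-period reward is $\max\{(1+\delta^2)p,\,1-p\}$. So at that belief $V=\max(p,1-p)+O(\delta)$ as $\delta\to0$, uniformly in $p$. It follows that, uniformly in $x$,

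$$
\phi(x,\mu)=\tfrac12\big(\beta(x)+\gamma(x)\big)+\delta\,T(x)+O(\delta^2).
$$

Suppose $\gamma(x)=0$. Then $\phi(c,\mu)-\phi(x,\mu)$ is at least $\delta\eta-O(\delta^2)$ if $\beta(x)>0$, and at least $\frac12-O(\delta)$ if $\beta(x)=0$. For small $\delta$ both bounds are positive. Every optimal action $a$ then has $\gamma(a)>0$, and hence $|a_2|<|b_2|$. $\square$
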